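# Two-Server Multi-Message Private Information Retrieval: When Capacity-Achieving Linear Schemes Need Unbounded Subpacketization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Multi-message Private Information Retrieval (MPIR), a user retrieves $D$ out of $K$ replicated messages, and no single server may learn which ones. When $D\mid K$, it is known that $D+1$ servers can achieve the capacity without dividing the messages into subpackets. We ask whether two servers can do the same with a linear scheme. For $D=2$ they can, over every finite field. For every fixed $D\ge3$ and $D\mid K$, however, a capacity-achieving linear scheme over any finite field needs $\Omega(\log K)$ subpackets per message, even if the answers have random lengths. The obstruction is a congruence modulo a prime divisor of $D$. To measure the loss, we write the rate as $\frac12(1-\gamma2^{-K/D})^{-1}$, so that the capacity corresponds to $\gamma=1$. Fix the field, the number of subpackets and $D\ge2$, and let $K$ grow. If $D$ is a prime power, or if the scheme is scalar-linear, the best $\gamma$ converges to exactly $2/D$. In contrast, $O(\log K)$ subpackets suffice for $\gamma\ge1-o(1)$ for every fixed $D\ge 2$.

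## I. Introduction

Private Information Retrieval (PIR) [1] allows a user to download part of a dataset from remote servers while hiding from each server which part is wanted. Its download rate has been studied for a single demand message [2]–[5] and for several demand messages [6]–[11]. In the latter problem, called multi-message PIR (MPIR), $N$ non-colluding servers store the same $K$ messages, and the user wants $D$ of them.

When $D\mid K$, Banawan and Ulukus [6] showed that the capacity of MPIR is $(1-1/N)/(1-N^{-K/D})$. For $K>2D$, their scheme divides each message into at least $N^{K-D+1}/D$ subpackets [7]. Lower bounds on subpacketization are known for schemes whose download has a fixed length [3], [4], [11], but answers of random length can evade such bounds. For $D=1$, Tian, Sun and Chen [5] achieved the capacity with $N-1$ subpackets. Wang, Heidarzadeh and Sprintson achieved it for $D\mid K$ with no subpacketization when $N=D+1$ [8], and with $L$ subpackets when $N=DL+1$ [9].

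In these three schemes, the number of subpackets is independent of $K$ and is smaller when there are fewer servers. This suggests that two servers should be the easiest case. We therefore ask whether the scalar-linear solution of [8] has a two-server counterpart, at least if a constant number of subpackets is allowed.

We show that such a linear scheme exists for $D=2$ and for no larger $D$. For $D\ge3$, the number of subpackets must grow at least logarithmically with $K$. To our knowledge, this is the first lower bound for MPIR with non-colluding servers that grows with $K$ and allows answers of random length. We also find the second-order term of the best linear rate for a fixed field and a fixed number of subpackets, when $D$ is a prime power or the scheme is scalar-linear. Finally, we show that logarithmically many subpackets recover the second-order term of the capacity.

The reason for the impossibility is arithmetic. In a capacity-achieving scheme, each query behaves like a list of sums, and each sum involves the demand at exactly one of the two servers. Privacy then forces the set of sums that involve $D$ given messages to be distributed like its complement. If $D$ is a power of a prime $p$ and $K$ is large, counting modulo $p$ produces a demand in which one message must account for at least half of the sums. This is incompatible with decoding when $D\ge3$.

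## II. Problem Setup

We write $[K]=\{1,\dots,K\}$ and $\mathbb F=\mathbb F_q$. A *coupling* of two distributions is a joint distribution with these marginals.

Two non-colluding servers each store $K$ independent, uniformly distributed messages $X_1,\dots,X_K$. Each message consists of $L$ subpackets, which are vectors over $\mathbb F$ of a common length. The user wants the messages indexed by a $D$-subset $W\subseteq[K]$, where $2\le D\le K$, and sends each server a random query that is independent of the messages.

In a *linear protocol with subpacketization $L$*, the query to server $i$ specifies $\mathbb F$-linear combinations of the $KL$ subpackets, which the server returns. Their number may depend on the query. The protocol is *scalar-linear* if $L=1$. This is the model of [8], [9].

Let $V_i\subseteq\mathbb F^{KL}$ be the span of the coefficient vectors sent to server $i$. Let $E_W\subseteq\mathbb F^{KL}$ be the space of vectors supported on the subpackets of the messages in $W$. Its dimension is
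$$n:=DL.$$
The *privacy condition* requires that the distribution of each query, and hence of each $V_i$, does not depend on $W$. The *recoverability condition* requires that the answers determine the demand, which for linear protocols means $E_W\subseteq V_1+V_2$.

The *rate* is the size of the demand divided by the expected size of the download. A server need only return a basis of the requested combinations, so we take the rate to be
$$R=\frac{n}{\mathbb E\dim V_1+\mathbb E\dim V_2}.$$

When $D\mid K$, the capacity over all two-server protocols is [6]
$$C=\frac{1}{2\,(1-2^{-K/D})}.\tag{1}$$
Rate $1/2$ is obtained by repeating the basic two-server scheme of [1], so the whole difficulty lies in the term $2^{-K/D}$. We define the *gain* $\gamma$ of a protocol by
$$R=\frac{1}{2\,(1-\gamma\,2^{-K/D})}.\tag{2}$$
For given $q$ and $D$, let $\gamma_L(K)$ be the supremum of the gains of linear protocols with subpacketization $L$. Our goal is to determine how close $\gamma_L(K)$ can be to $1$.

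## III. Main Results

Let $P$ be the largest prime power that divides $D$. Note that $P\ge3$ whenever $D\ge3$. We also define
$$\theta:=2^{-1/D}\qquad\text{and}\qquad\alpha:=1-\theta .$$

**Theorem 1.** *Fix $q$, $D\ge2$ and $L\ge1$. For two-server linear MPIR, $\gamma_L(K)\ge2/D$ for all $K\ge D$, and*
$$\limsup_{K\to\infty}\gamma_L(K)\le\frac2P .$$
*If $D$ is a prime power, or if $L=1$, then*
$$\lim_{K\to\infty}\gamma_L(K)=\frac2D .$$

The lower bound comes from a scalar-linear scheme. For the converse, we show that as $K$ grows, arbitrary linear protocols reduce to protocols that draw the coefficients of different messages independently. We then analyze these by a congruence.

**Theorem 2.** *Consider two-server MPIR with $D\mid K$. If $D=2$, a scalar-linear protocol achieves the capacity $C$ over every finite field. If $D\ge3$, every linear protocol that achieves $C$, over any finite field, has subpacketization*
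$$L>\frac{P}{2D}\,\log_2\frac{K}{6D}.$$

Here the field may depend on $K$. For prime powers $D\ge3$, the bound reads $L>\frac12\log_2(K/(6D))$.

**Theorem 3.** *For every $D\ge2$ there is a constant $c>0$, depending only on $D$, such that for all $q$, $L$ and $K\ge D$,*
$$\gamma_L(K)\ge1-15Ke^{-cL}.$$

In particular, $L=\lceil(2/c)\ln K\rceil$ gives a gain of at least $1-15/K$.

**Remark 1.** Let $D\ge3$ be a prime power, and fix the field. By Theorem 1, no constant number of subpackets has a better limiting gain than a single one. By Theorem 3, logarithmically many subpackets raise the gain from $2/D$ to at least $1-o(1)$. With $D+1$ servers, on the other hand, the capacity is attained without subpacketization whenever $D\mid K$ [8].

**Remark 2.** Theorem 3 concerns approaching the capacity, whereas Theorem 2 concerns attaining it. We do not know whether $O(\log K)$ subpackets suffice to attain it. We also do not determine the limiting gain when $L\ge2$ and $D$ is not a prime power, and our converse results do not cover nonlinear protocols.

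## IV. Proof of Theorem 1

### A. Proposed Scheme

A *block* is an $n\times L$ matrix over $\mathbb F$, so $D$ blocks placed side by side form an $n\times n$ matrix. We call a distribution $\nu$ on blocks *admissible* if there is a coupling $(B,B')$ of $\nu^{\otimes D}$ with itself such that $B-B'$ is always invertible. For a row vector $y\in\mathbb F^n$, let
$$z(y):=\nu\{M:yM=0\}.$$
Every admissible $\nu$ gives the following protocol.

**Step 1:** The user builds two $n\times KL$ matrices $G$ and $G'$, with one block for each message. Outside $W$ the two matrices have the same blocks, drawn independently from $\nu$. Their blocks in $W$ form an independent copy of $(B,B')$. The user sends $G$ to server 1 and $G'$ to server 2.

**Step 2:** Each server returns the linear combinations given by the nonzero rows of its matrix. As in [5], [8], a zero row needs no answer.

**Step 3:** The user subtracts the two answers and multiplies by $(B-B')^{-1}$ to obtain the demand.

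Each server sees $K$ independent blocks with distribution $\nu$, whatever $W$ is. Hence the protocol is private. Let $u_1,\dots,u_n$ be the unit vectors of $\mathbb F^n$. Row $j$ is zero with probability $z(u_j)^K$, so the gain is at least
$$\frac1n\sum_{j=1}^n\big(z(u_j)/\theta\big)^K.\tag{3}$$

We use the following elementary fact to construct couplings.

**Lemma 1.** *If no point carries more than half the mass of a measure on a finite set, then the measure has a coupling with itself in which the two coordinates always differ.*

*Proof.* Represent the points by consecutive half-open arcs of a circle, with lengths equal to their masses, and pair antipodal positions. ∎

Now let $L=1$, so that a block is a column of length $D$. Let its first two entries be $(1,0)$, $(0,1)$ or $(0,0)$, with probabilities $\alpha$, $\alpha$ and $1-2\alpha$. Let its other entries be uniform and independent. Note that $\alpha<1/3$. We show that this distribution is admissible.

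In $D$ independent columns, the first two rows are the indicator vectors of two disjoint sets $S_1,S_2\subseteq[D]$. Each set is empty with probability $\theta^D=1/2$. It follows that the events "both are empty" and "both are nonempty" have equal probabilities. We couple each of these events for $B$ with the other for $B'$.

The events "only $S_1$ is nonempty" and "only $S_2$ is nonempty" also have equal probabilities, and we couple them in the same way. The nonempty set has the same conditional distribution in both events. Since $\alpha<1-2\alpha$, its most likely values are the $D\ge2$ singletons. By Lemma 1, we can arrange that the nonempty sets of $B$ and $B'$ differ.

In every case, the first two rows of $B-B'$ are, up to sign, the indicator vectors of two distinct nonempty sets. They are therefore linearly independent. Choose $D-2$ rows that complete them to an invertible matrix. Draw the last $D-2$ rows of $B$ uniformly and independently, and subtract the chosen rows to get the last rows of $B'$. These are again uniform and independent of the first two rows of $B'$. This proves admissibility.

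Since $z(u_1)=z(u_2)=\theta$, the gain is at least $2/D$ by (3). Applying the scheme to each subpacket gives $\gamma_L(K)\ge2/D$ for every $L$.

**Example.** Let $D=2$ and $W=\{1,2\}$, so that $\alpha=1-1/\sqrt2$. Each of $X_3,\dots,X_K$ is independently added to a sum $U_1$, to a sum $U_2$, or to neither, with probabilities $\alpha,\alpha,1-2\alpha$. The user selects a row of the following table and sends its two requests to the servers in random order.

| First request | Second request | Probability |
|---|---|---|
| $U_1,\ U_2$ | $U_1+X_1,\ U_2+X_2$ | $2\alpha^2$ |
| $U_1,\ U_2$ | $U_1+X_2,\ U_2+X_1$ | $2\alpha^2$ |
| $U_1+X_1,\ U_2$ | $U_1,\ U_2+X_2$ | $2\alpha(1-2\alpha)$ |
| $U_1+X_2,\ U_2$ | $U_1,\ U_2+X_1$ | $2\alpha(1-3\alpha)$ |
| $U_1+X_2,\ U_2$ | $U_1,\ U_2+X_1+X_2$ | $2\alpha^2$ |
| $U_1+X_1+X_2,\ U_2$ | $U_1,\ U_2+X_1$ | $2\alpha^2$ |

To either server, $X_1$ and $X_2$ appear to be placed by the same rule as the other messages. For $K=4$, each of the four requested sums is empty with probability $1/4$. The expected download is three messages, and the rate is $2/3=C$.

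### B. A Lemma on Random Unions

Both of our converse results rest on the next lemma. For $H\subseteq[r]$, write $\bar H=[r]\setminus H$.

**Lemma 2.** *Let $P\ge2$ be a power of a prime $p$, let $r\ge1$, and let $\Omega$ be a finite set with $|\Omega|\ge2P\cdot2^r$. Let $(A_k)_{k\in\Omega}$ be a random word whose letters are subsets of $[r]$. Suppose that*

1. *its distribution is invariant under permutations of $\Omega$, and*
2. *for every $P$-subset $W\subseteq\Omega$, given the letters outside $W$, the set $\bigcup_{k\in W}A_k$ has the same distribution as its complement.*

*Then some word of positive probability contains at least $P$ copies of a letter $H$ and at least $P$ copies of $\bar H$.*

*Proof.* Let $\pi$ be the distribution of the word. Write a word as $(a,b)$, where $a$ is its part in $W$. The second condition says that $x=\pi$ satisfies
$$\sum_{a:\ \bigcup_k a_k=H}x(a,b)=\sum_{a:\ \bigcup_k a_k=\bar H}x(a,b)\tag{4}$$
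for all $W$, $b$ and $H$. Add the equations stating that $x$ is invariant under permutations and vanishes outside the support of $\pi$. This homogeneous linear system has integer coefficients and a nonzero real solution. It therefore has an integer solution $x$, possibly with negative entries, whose entries are not all divisible by $p$.

Cyclic shifts of $a$ preserve both $\bigcup_k a_k$ and $x(a,b)$. Since $P$ is a power of $p$, the orbit of every nonconstant $a$ has size divisible by $p$. Thus (4) gives
$$x\big((H,\dots,H),b\big)\equiv x\big((\bar H,\dots,\bar H),b\big)\pmod p.\tag{5}$$

Take a word at which $x\not\equiv0\pmod p$. There are only $2^r$ letters, so some letter $H$ occurs in it at least $2P$ times. Replace $P$ of these occurrences by $\bar H$. By (5), $x$ is nonzero at the new word, which therefore lies in the support of $\pi$. ∎

The orbit count is the classical one used to prove Fermat's little theorem. Reduction modulo $p$ has been used in a similar spirit for the prime-power cases of other problems in characteristic zero, for example in [12].

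### C. Reduction to Admissible Distributions

Given any protocol, the user may secretly permute the messages and the two servers at random. This does not change the rate. From now on we therefore assume that $V_1$ and $V_2$ have one common distribution, which is invariant under permutations of the messages.

For $S\subseteq[K]$, let $V|_S$ be the projection of a space $V$ onto the coordinates of the messages in $S$. Define
$$\delta(s):=n-\mathbb E\dim V_1|_S,\qquad |S|=s.$$
By (2), a protocol of gain $\gamma$ has $\delta(K)=\gamma n\theta^K$. If the demand is $W$ and $S\cap W=\emptyset$, recoverability gives, for $i=1,2$,
$$\begin{aligned}\dim V_1|_{S\cup W}+\dim V_2|_{S\cup W}&\ge\dim(V_1+V_2)|_{S\cup W}\\&=n+\dim(V_1+V_2)|_S\ \ge\ n+\dim V_i|_S.\end{aligned}\tag{6}$$
Taking expectations gives the linear form of the converse recursion in [6]:
$$\delta(s+D)\le\delta(s)/2,\qquad 0\le s\le K-D.\tag{7}$$

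For a distribution $\nu$ on matrices of a common size, let $\rho_s(\nu)$ be the expected rank of $s$ independent samples placed side by side.

**Lemma 3.** *Fix $q,D,L$ and $\gamma>0$. Suppose that protocols of gain at least $\gamma$ exist for infinitely many $K$. Then there is a random distribution $\nu$ on blocks, which is almost surely admissible, such that*
$$\mathbb E[\,n-\rho_s(\nu)\,]\ge\gamma n\theta^s\tag{8}$$
*for infinitely many $s$.*

*Proof.* We may assume that all these $K$ lie in one residue class modulo $D$. By (7), $\delta(s)\ge\gamma n\theta^s$ for every $s\le K$ in this class.

Take $W=[D]$. Let $d_i=\dim V_i$, and let the rows of $G_i$ be a uniformly random ordered basis of $V_i$. Then $G_i$ consists of $K$ exchangeable matrices of size $d_i\times L$. Let $\nu_i$ be their empirical distribution, and let $B_i$ consist of the first $D$ of them. By recoverability, we can choose $n\times d_i$ matrices $\Gamma_i$ such that
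$$\Gamma_1G_1-\Gamma_2G_2=[\,I_n\mid0\,].\tag{9}$$

For fixed $(d_1,d_2)$, the tuple $(d_i,\nu_i,B_i,\Gamma_i)_{i=1,2}$ ranges over a compact set that does not depend on $K$. Moreover, $\mathbb Ed_i=n-\delta(K)\le n$. The distributions of these tuples are thus tight, and a subsequence converges weakly. We keep the same symbols for the limit. It has the following properties.

- (a) Given $(d_i,\nu_i)$, the matrix $B_i$ has distribution $\nu_i^{\otimes D}$.
- (b) $\mathbb E\rho_s(\nu_i)\le n-\gamma n\theta^s$ for every $s$ in the residue class.
- (c) $\Gamma_1B_1-\Gamma_2B_2=I_n$.
- (d) The image of $\nu_1$ under $\Gamma_1$ equals the image of $\nu_2$ under $\Gamma_2$.

Indeed, before the limit and given $\nu_i$, the first $s$ matrices of $G_i$ are a sample without replacement. This differs from a sample with replacement by at most $s^2/K$ in total variation, as in [13]. Since $\rho_s$ is bounded and continuous, (a) and (b) follow. Property (c) is part of (9). Also by (9), the two distributions in (d) differ by at most $D/K$ before the limit.

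Let $Y_i\subseteq\mathbb F^{d_i}$ be spanned by the columns of all matrices in the support of $\nu_i$. As $s$ grows, $\rho_s(\nu_i)$ increases to $\dim Y_i$, so (b) gives $\mathbb E\dim Y_i\le n$. By (d), $\Gamma_1Y_1=\Gamma_2Y_2$. By (a) and (c), this common space is all of $\mathbb F^n$. Hence, almost surely, $\dim Y_i=n$ and $\Gamma_i$ maps $Y_i$ isomorphically onto $\mathbb F^n$.

Let $\Psi$ be an independent, uniformly random invertible $n\times n$ matrix, and let $\psi_i$ be the restriction of $\Psi\Gamma_i$ to $Y_i$. Given the whole tuple, $\psi_i$ is uniform among the isomorphisms $Y_i\to\mathbb F^n$. In particular, $\psi_i$ is independent of $B_i$ given $(d_i,\nu_i)$.

Let $\nu$ be the image of $\nu_i$ under $\psi_i$. By (d), it is the same for $i=1,2$. By (a), given $\nu$, each of $\psi_1B_1$ and $\psi_2B_2$ has distribution $\nu^{\otimes D}$. By (c), their difference is $\Psi$. Thus $\nu$ is almost surely admissible. Finally, $\rho_s(\nu)=\rho_s(\nu_1)$, so (b) gives (8). ∎

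### D. Bounding the Gain of an Admissible Distribution

Let $\nu$ be admissible, with coupling $(B,B')$. For $y\ne0$, the events $yB=0$ and $yB'=0$ are disjoint, and each has probability $z(y)^D$. Hence $z(y)\le\theta$. We call $y$ *critical* if $z(y)=\theta$. For a critical $y$, exactly one of the two events occurs with probability one.

Put two critical vectors in the same *class* if they annihilate the same blocks in the support of $\nu$. A nonzero combination of vectors in a class annihilates all these blocks. Since $z\le\theta$, it annihilates no others in the support. So each class, together with $0$, is a subspace. Choose a basis of every class, and let $y_1,\dots,y_r$ be the list of all chosen vectors.

**Lemma 4.** *We have $r\le2LD/P$. If $L=1$, then $r\le2$.*

*Proof.* Assume $r\ge1$. For a block $M$, let $A(M)=\{j:y_jM\ne0\}$. The union of these sets over the blocks of $B$ is complementary to their union over the blocks of $B'$. Therefore:

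(S) For $M\sim\nu$, the union of $D$ independent copies of $A(M)$ has the same distribution as its complement.

Let $M$ be in the support of $\nu$. The matrix $B_M=[M\mid\cdots\mid M]$ has positive probability. Hence there is a matrix $B'_M$ such that $B_M-B'_M$ is invertible and $y_jB'_M=0$ for all $j\in A(M)$.

We first show that $y_1,\dots,y_r$ are linearly independent. Otherwise, take a relation $\sum_{j\in J}a_jy_j=0$ with nonzero coefficients and with $J$ minimal. It involves at least two classes, so for some $M$ in the support, $J\cap A(M)$ is a nonempty proper subset of $J$. By minimality, the vector
$$y=\sum_{j\in J\cap A(M)}a_jy_j=-\sum_{j\in J\setminus A(M)}a_jy_j$$
is nonzero. It annihilates both $B'_M$ and $B_M$, a contradiction.

It follows that, for every $M$ in the support, the vectors $y_j(B_M-B'_M)=y_jB_M$ with $j\in A(M)$ are independent. Since $B_M$ has rank at most $L$,
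$$|A(M)|\le L.\tag{10}$$

Now form a word of $2P\cdot2^r$ independent letters, each the union of $D/P$ independent copies of $A(M)$. By (S), Lemma 2 applies. Hence some set $H$ and its complement are both possible letters. By (10), each has size at most $LD/P$. This proves $r\le2LD/P$.

Finally, suppose that $L=1$ and $r\ge3$. By (10), the events $j\in A(M)$ are disjoint, and each has probability $\alpha$. By (S), the union of $D$ copies is as likely to miss all of $1,2,3$ as to contain them all. By inclusion–exclusion,
$$(1-3\alpha)^D=1-\tfrac32+3(1-2\alpha)^D-(1-3\alpha)^D.$$
Multiplying by $\xi^D=2$, where $\xi=1/\theta$, we obtain
$$2(3-2\xi)^D-3(2-\xi)^D+1=0.$$
So $\xi$ is a root of an integer polynomial with odd constant term. However, $x^D-2$ is monic and irreducible by Eisenstein's criterion, so it divides every integer polynomial that vanishes at $\xi$. Such a polynomial has an even constant term, a contradiction. ∎

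We can now finish the proof of Theorem 1. Let $Z$ be the common left kernel of $s$ independent blocks drawn from an admissible $\nu$. If $Z$ contains a critical vector, it contains its whole class. Hence $Z$ is spanned by the vectors $y_j$ and the noncritical vectors that it contains. Taking expectations,
$$\theta^{-s}\big(n-\rho_s(\nu)\big)=\theta^{-s}\,\mathbb E\dim Z\le r+\sum_{y:\ z(y)<\theta}\big(z(y)/\theta\big)^s.$$
The last sum is at most $q^n$ and tends to $0$ as $s\to\infty$.

Take any $\gamma$ with $0<\gamma<\limsup_K\gamma_L(K)$, and apply this bound to the random $\nu$ of Lemma 3. By (8), Lemma 4 and dominated convergence, $\gamma n\le2LD/P$. If $L=1$, we also get $\gamma n\le2$. Since $n=DL$, these are the upper bounds $2/P$ and $2/D$. Together with Section IV-A, they prove Theorem 1. ∎

## V. Proof of Theorem 2

For $D=2$, the scheme of Section IV-A has gain at least $1$, so it achieves $C$.

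Let $D\ge3$. Merging the messages into groups of $D/P$ turns a protocol with parameters $(K,D,L)$ into one with parameters $(KP/D,\,P,\,LD/P)$. The rate and the ratio $K/D$ are unchanged. It therefore suffices to prove that $K/D<6\cdot4^L$ when $D\ge3$ is a prime power.

Suppose, to the contrary, that a protocol achieves $C$ with $K\ge6D\cdot4^L$. We symmetrize it as in Section IV-C. In this section, set $r:=2L+1$. Since $D\ge3$ and $r\le4^L$,
$$r\le n\qquad\text{and}\qquad K\ge2Dr+2D\cdot2^r.\tag{11}$$

### A. Query Matrices

We have $\delta(0)=n$ and $\delta(K)=n2^{-K/D}$. Thus (7) is an equality whenever $D\mid s$. Consequently, both inequalities in (6) are equalities whenever $D$ divides $|S|$, for every pair $(V_1,V_2)$ of positive probability under demand $W$. Taking $S=[K]\setminus W$ shows that $V_1\cap V_2=0$, and that $V_1$ and $V_2$ have the same projection outside $W$.

By recoverability, there are $n\times KL$ matrices $G$ and $G'$, with rows in $V_1$ and $V_2$ respectively, such that the rows of $G-G'$ form a basis of $E_W$. Their row spaces are all of $V_1$ and $V_2$. To see this, take $v_1\in V_1$ and $v_2\in V_2$ that agree outside $W$, noting that either one may be prescribed. Then $v_1-v_2=y(G-G')$ for some $y$, and
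$$v_1-yG=v_2-yG'\in V_1\cap V_2=0.$$

Multiply $G$ and $G'$ on the left by the same uniformly random invertible matrix. Each is now uniform among the $n\times KL$ matrices with its row space. Hence, for every demand, $G$ and $G'$ have one common distribution $\lambda$, which does not depend on the demand and is invariant under permutations of the blocks.

Call $G'$ a *$W$-partner* of $G$ if $(G,G')$ has positive probability under demand $W$. For every $W$, each matrix in the support of $\lambda$ has a $W$-partner. The partner also lies in the support and has the same blocks outside $W$.

Let $G_S$ consist of the blocks of $G$ indexed by $S$, and define
$$Z_G(S):=\{y\in\mathbb F^n:yG_S=0\}.$$
If $G'$ is a $W$-partner of $G$, $S\cap W=\emptyset$, and $D$ divides $|S|$, then
$$Z_G(S)=Z_{G'}(S)=Z_G(S\cup W)\oplus Z_{G'}(S\cup W).\tag{12}$$
Indeed, both summands lie in $Z_G(S)$. They intersect trivially because $G_W-G'_W$ is invertible. Their dimensions add up to $\dim Z_G(S)$ by equality in (6).

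For $S=\emptyset$, (12) reads $\mathbb F^n=Z_G(W)\oplus Z_{G'}(W)$. Let $e_W$ be the projection onto the first summand along the second. For $S$ disjoint from $W$, (12) is equivalent to the statement that $e_W$ maps $Z_G(S)$ into itself. Intersections of invariant subspaces are invariant, so we obtain two further facts.

- (F1) Equation (12) holds for every $S$ disjoint from $W$ with $|S|\ge D$. This is because such an $S$ is the union of its $D$-subsets.
- (F2) The projection $e_W$ maps $Z_G(S)$ into itself for every $S\subseteq[K]$ with $|S|\ge2D$. This is because $Z_G(S)=Z_G(S\setminus W)\cap Z_G(S\cap W)$. The first space is invariant by (F1), and the second contains the image of $e_W$.

### B. A Common Basis

**Lemma 5.** *For every $G$ in the support of $\lambda$, there is a basis of $\mathbb F^n$ such that each $Z_G(S)$ with $|S|\ge2D$ is spanned by the basis vectors that it contains.*

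*Proof.* Let $\mathcal Z$ be this family of subspaces, and fix a $W$-partner of $G$ for every $W$. Given $S$ with $|S|\ge2D$, write $S=W_1\cup\dots\cup W_t$, where the $W_j$ are $D$-sets and $W_1\cap W_2=\emptyset$. Apply $e_{W_1},\dots,e_{W_t}$ in this order. By (F1) and (F2), the image after $j$ steps lies in $Z_G(W_1\cup\dots\cup W_j)$. Every step fixes $Z_G(S)$ pointwise. Thus each member of $\mathcal Z$ is the image of a projection that maps every member of $\mathcal Z$ into itself.

We show by induction on the dimension of the ambient space that any family with this property has the required basis. If all members are zero or the whole space, any basis works. Otherwise, let $e$ be the projection belonging to a nonzero proper member. Every member $Z$ splits as $(Z\cap\operatorname{im}e)\oplus(Z\cap\operatorname{im}(1-e))$.

Let $g$ be $e$ or $1-e$, and let $f$ be the projection belonging to $Z$. The restriction of $g\circ f$ to $\operatorname{im}g$ is a projection onto $Z\cap\operatorname{im}g$. It maps $Z'\cap\operatorname{im}g$ into itself for every member $Z'$. The induction hypothesis therefore applies in both $\operatorname{im}e$ and $\operatorname{im}(1-e)$, and we join the two bases. ∎

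### C. From Query Matrices to Sets

Choose disjoint sets $T_1,\dots,T_r\subseteq[K]$ of size $2D$. Let $T$ be their union, and let $\Omega=[K]\setminus T$. We claim that some $G^*$ in the support of $\lambda$ satisfies
$$\dim\sum_{j=1}^rZ_{G^*}(T_j)\ge r.\tag{13}$$

Start with any $G$ in the support, and treat $j=1,\dots,r$ in turn. Let $Y_j=\sum_{i<j}Z_G(T_i)$. If $Y_j=\mathbb F^n$, we are done, since $r\le n$. Otherwise, split $T_j$ into two $D$-sets $W$ and $W'$. By (12) with $S=\emptyset$, after replacing $G$ by a $W$-partner if necessary, we have $Z_G(W)\not\subseteq Y_j$. By (12) with demand $W'$ and $S=W$, after replacing $G$ by a $W'$-partner if necessary, we have $Z_G(T_j)\not\subseteq Y_j$. Neither replacement changes the blocks in $T_1,\dots,T_{j-1}$. The dimension thus increases at each step, which proves (13).

From now on, we condition on $G_T=G^*_T$. The conditional distribution $\lambda^*$ is invariant under permutations of $\Omega$. For a demand $W\subseteq\Omega$ we have $G'_T=G_T$, so both $G$ and $G'$ have distribution $\lambda^*$.

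The space $Y=\sum_jZ_G(T_j)$ is now fixed, and its dimension $d$ is at least $r$. For a given $G$, take the basis of Lemma 5. Exactly $d$ of its vectors, say $y_1,\dots,y_d$, lie in some $Z_G(T_j)$, and they form a basis of $Y$. Define
$$R_i:=\{k\in\Omega:y_iG_{\{k\}}\ne0\},\qquad i\in[d].$$
By Lemma 5, for every $S\subseteq\Omega$,
$$Y_G(S):=\sum_{j=1}^rZ_G(T_j\cup S)=\operatorname{span}\{y_i:R_i\cap S=\emptyset\}.\tag{14}$$
By inclusion–exclusion, the numbers $\dim Y_G(S)$ determine the multiset $\{R_1,\dots,R_d\}$. This multiset therefore does not depend on the chosen basis, and its distribution is invariant under permutations of $\Omega$.

**Lemma 6.** *Let $G$ be in the support of $\lambda^*$, let $W\subseteq\Omega$ be a $D$-set, and let $G'$ be a $W$-partner of $G$, with sets $R'_1,\dots,R'_d$.*

1. *After renumbering, for every $i$ we have $R_i\setminus W=R'_i\setminus W$, and exactly one of $R_i$ and $R'_i$ meets $W$.*
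2. *For each $k\in W$, at most $L$ indices $i$ satisfy $R_i\cap W=\{k\}$.*

*Proof.* Let $S\subseteq\Omega\setminus W$. Applying (F1) to each $T_j\cup S$ and summing over $j$ gives
$$Y_G(S)=Y_{G'}(S)=Y_G(S\cup W)\oplus Y_{G'}(S\cup W).\tag{15}$$
The sum is direct because its summands lie in $Z_G(W)$ and $Z_{G'}(W)$.

By (14) and (15), the number of sets $R_i$ that meet $W$ and miss $S$ equals the number of sets $R'_i$ that miss both $W$ and $S$. This holds for every $S\subseteq\Omega\setminus W$. By inclusion–exclusion, the multisets $\{R_i\setminus W:R_i\cap W\ne\emptyset\}$ and $\{R'_i:R'_i\cap W=\emptyset\}$ are equal. The same holds with $G$ and $G'$ exchanged. This proves the first statement.

For $S=\emptyset$, (15) shows that $Y\cap Z_G(W)=Y_G(W)$. By (14), this space is spanned by the $y_i$ with $R_i\cap W=\emptyset$. Hence the vectors $y_iG_W$ with $R_i\cap W\ne\emptyset$ are linearly independent. Those with $R_i\cap W=\{k\}$ are supported on the $L$ coordinates of message $k$, so there are at most $L$ of them. ∎

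### D. Applying the Congruence

Draw $G$ from $\lambda^*$. Draw distinct indices $i_1,\dots,i_r\in[d]$ uniformly at random, and define
$$A_k:=\{j\in[r]:k\in R_{i_j}\},\qquad k\in\Omega.$$
The distribution of this word is invariant under permutations of $\Omega$.

For a demand $W\subseteq\Omega$, number the sets of $G$ and $G'$ as in Lemma 6, and use the same random indices for both. The two resulting words have the same distribution. They agree outside $W$, and their unions over $W$ are complementary. Also, $|\Omega|\ge2D\cdot2^r$ by (11). Lemma 2 with $P=D$ therefore gives a word of positive probability with $D$ copies of some letter $H$ and $D$ copies of $\bar H$.

Fix a matrix and indices that produce this word. Let $W$ consist of one position $k$ with letter $H$ and $D-1$ positions with letter $\bar H$. Every $j\in H$ then satisfies $R_{i_j}\cap W=\{k\}$, so $|H|\le L$ by Lemma 6. In the same way, $|\bar H|\le L$. This contradicts $r=2L+1$ and proves Theorem 2. ∎

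## VI. Proof of Theorem 3

By (3), it suffices to find an admissible distribution in which every row is zero with probability at least $(1-15e^{-cL})\theta$. We first construct a distribution whose coupling rarely fails, and then remove the failures.

Since $\alpha<(\ln2)/D<1/D$, the constants
$$\varepsilon:=\min\Big\{\frac{2\alpha^D}{3D},\ \frac1{10}\Big(\frac1D-\alpha\Big)\Big\}\qquad\text{and}\qquad c:=2\varepsilon^2$$
are positive.

### A. A Coupling That Rarely Fails

Define a distribution $\nu_0$ on blocks as follows. Each of the $n$ rows is independently *active* with probability $\alpha$. If at most $L$ rows are active, they receive distinct unit vectors of $\mathbb F^L$, chosen uniformly at random, and the other rows are zero. Otherwise the whole block is zero. Each row is zero with probability at least $\theta$.

We couple $\nu_0^{\otimes D}$ with itself. Independently for each row, choose

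- a uniformly random *server* in $\{1,2\}$,
- a nonempty *pattern* $J\subseteq[D]$, with probability $2\alpha^{|J|}\theta^{D-|J|}$, and
- a uniformly random *owner* in $J$.

At its server, the row is active in the blocks indexed by $J$. At the other server, it is active in no block. Since $\theta^D=1/2$, the activity indicators at each server are independent and have mean $\alpha$, as required.

For each server $i$ and each $k\in[D]$, consider the following counts.

| Count | Rows counted | Mean |
|---|---|---|
| $a_{ik}$ | server $i$, pattern containing $k$ | $\alpha n$ |
| $b_{ik}$ | server $i$, owner $k$ | $n/(2D)$ |
| $s_{ik}$ | server $i$, pattern $\{k\}$ | $\alpha\theta^{D-1}n\ge\alpha n/2$ |
| $f_k$ | pattern $[D]$, owner $k$ | $2\alpha^Dn/D$ |

By Hoeffding's inequality [14], a sum of $n$ independent indicators differs from its mean by more than $\varepsilon n$ with probability at most $2e^{-2\varepsilon^2n}$. So all $7D$ counts are within $\varepsilon n$ of their means, except with probability at most
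$$\beta:=14De^{-cn}.$$
In the exceptional case, fill the blocks independently according to the rule for $\nu_0$. Otherwise $a_{ik}\le(\alpha+\varepsilon)n\le L$, and we proceed as follows.

Each message owns at most $L+2\varepsilon n$ rows, and $f_k\ge2\varepsilon n$. By changing the owners of rows with pattern $[D]$, we can therefore make every message own exactly $L$ rows, with no message losing more than $2\varepsilon n$ rows. After this change,
$$a_{ik}-b_{ik}\le\Big(\alpha-\frac1{2D}+4\varepsilon\Big)n\le\Big(\frac\alpha2-\varepsilon\Big)n\le s_{3-i,k}.\tag{16}$$

Assign the $L$ subpackets of message $k$ bijectively to the rows it owns. In block $k$ at server $i$, each active row owned by $k$ selects its assigned subpacket. The other active rows select distinct subpackets that are assigned to rows of pattern $\{k\}$ at the other server. There are enough of these by (16). This reuse of subpackets decoded from the other server follows [6].

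The unit vectors within each block are distinct. Order the rows so that those with singleton patterns come first, and order the columns by the rows to which they are assigned. The difference of the two $n\times n$ matrices is then triangular with diagonal entries $\pm1$, so it is invertible.

Finally, permute the subpackets of each message independently and uniformly, using the same permutations at both servers. Given the active rows, each server now sees independent uniform choices of distinct unit vectors. We have thus coupled $\nu_0^{\otimes D}$ with itself so that the difference is singular with probability at most $\beta$. By exchanging the servers with probability $1/2$, we make this coupling symmetric.

### B. Removing the Failures

Let $\eta=15e^{-cL}$. We may assume $\eta<1$, since otherwise the theorem is trivial. Because $15^D\ge112D$ for $D\ge2$, we have $\eta^D\ge8\beta$. Let $\nu$ produce a uniformly random block with probability $\eta$, and a sample of $\nu_0$ otherwise. We show that $\nu$ is admissible.

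Decompose $\nu^{\otimes D}$ according to the set $I\subseteq[D]$ of uniform blocks. For $I\ne[D]$, use the coupling above, and add the same independent uniform blocks to both matrices in the positions of $I$. This gives the correct marginals and leaves the difference unchanged. Keep only the outcomes with invertible difference.

On each side, the measure that remains to be coupled is $\tau+\eta^D\mu$. Here $\mu$ is the uniform distribution on $n\times n$ matrices, and $\tau$ is the marginal of the discarded outcomes, whose mass is at most $\beta$.

Let $\tau'$ be obtained from $\tau$ by adding an independent, uniformly random invertible matrix. This couples $\tau$ with $\tau'$ so that the difference is invertible, and we use this coupling in both orders. The fraction of $n\times n$ matrices that are invertible is $\prod_{j=1}^n(1-q^{-j})>1/4$. Hence $\tau'\le4\beta\mu$. The measure still left on each side, $\omega=\eta^D\mu-\tau'$, therefore satisfies
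$$\tfrac12\eta^D\mu\le\omega\le\eta^D\mu.\tag{17}$$

The ring of $n\times n$ matrices contains a copy of the field $\mathbb F_{q^n}$. Any two distinct matrices in one additive coset of this field have an invertible difference. Each coset has $q^n\ge4$ elements, so by (17) no element carries more than half of the coset's mass under $\omega$. Applying Lemma 1 within each coset completes the coupling.

Thus $\nu$ is admissible, and $z(u_j)\ge(1-\eta)\theta$ for every $j$. By (3), the gain is at least $(1-\eta)^K\ge1-K\eta$. This proves Theorem 3. ∎

## VII. Numerical Results

The table compares the capacity (1) with the rate guaranteed by the scalar-linear scheme of Section IV-A.

| | $K/D=2$ | $K/D=3$ | $K/D=4$ | $K/D=5$ |
|---|---|---|---|---|
| Capacity | $2/3$ | $4/7$ | $8/15$ | $16/31$ |
| Proposed scheme, $D=2$ | $2/3$ | $4/7$ | $8/15$ | $16/31$ |
| Proposed scheme, $D=3$ | $3/5$ | $6/11$ | $12/23$ | $24/47$ |
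| Proposed scheme, $D=4$ | $4/7$ | $8/15$ | $16/31$ | $32/63$ |

For $D=2$, the proposed scheme achieves the capacity with undivided messages. By the formula in [7], the scheme of [6] uses at least $116$, $1352$ and $15760$ subpackets for $K=6$, $8$ and $10$.

For $D=3$ and $D=4$, we do not claim that the listed rates are optimal at these small values of $K$. However, Theorem 2 shows that no scalar-linear scheme achieves the capacity once $K/D\ge24$. Theorem 1 shows that the gain of the proposed scheme is asymptotically optimal for every fixed field and every fixed subpacketization.
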